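# Reciprocity and the Limits of Robust Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider output feedback control of an unknown linear plant with $m$ inputs and $m$ outputs, whose model is wrong by a term of $\ell_2$-gain $h$. If the plant were known and had optimal closed-loop gain $\gamma$, every $h<1/\gamma$ could be tolerated. For an unknown plant, the efficient controller of Chen, Ghai, Hazan and Megretski needs full actuation and $h=O(1/\sqrt m)$, while exhaustive search gives a doubly exponential gain.

We show that the attainable fraction $\rho=h\gamma$ of the margin is governed by **nonreciprocity**, the gap $\nu\in[0,1]$ between the plant and its transpose. Fix the order of the plant and a known bound $M\ge 6/\rho$ on its magnitude and on $\gamma$. If $\nu+2\rho^2<1$, an efficient controller attains $\ell_2$-gain $2^{O(m)}$, which is optimal among deterministic controllers up to the constant in the exponent. If $\nu+2\rho^2>1$, every controller suffers gain $2^{2^{\Omega(m)}}$ on some plant of nonreciprocity at most $\nu$. The positive result needs neither stability, minimum phase, full actuation nor state measurements.

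## 1 Introduction

A known linear plant can be made robust to modeling error in a standard way: minimize the closed-loop gain and apply the small gain theorem (Zames, 1966). Adaptive control asks for the same protection when the plant must be learned during operation. Here small gain arguments are of little use, since learning alone can force a gain exponential in the dimension (Chen and Hazan, 2021).

Chen, Ghai, Hazan and Megretski (2022) showed that robustness can survive this large gain. For fully actuated, fully observed systems of dimension $d$, their efficient controller tolerates misspecification of size $1/(12\sqrt d)$ with singly exponential gain. They asked about dimension-free robustness, underactuation, partial observation, degenerate control matrices and misspecified inputs. The exhaustive search of Cusumano and Poolla (1988) is far more general, but its gain bound is doubly exponential.

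The difficulty is that an experiment shows where a chosen input goes, whereas a controller must know which input reaches a chosen output. The second question concerns the transposed plant, and misspecification can conceal its answer for exponentially many steps. In a reciprocal plant, such as a circuit or a structure with collocated sensors and actuators, the two questions coincide. We determine exactly how much robustness remains as the plant moves away from its transpose.

### 1.1 Our contributions

The output $y_t\in\mathbb R^m$ and the control $u_t\in\mathbb R^m$ obey

$$\sum_{i=0}^n D_i\,y_{t-i}-\sum_{i=1}^n N_i\,u_{t-i}=w_t+f_t. \tag{1}$$

All coefficients are unknown, $D_0$ is invertible, and $f$ is an arbitrary disturbance. The misspecification $w$ has gain at most $h$ from past outputs and inputs. Let $\gamma$ be the best closed-loop gain when the plant is known and $w=0$, and set $\rho=h\gamma$.

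> *What fraction $\rho$ of the known-plant margin can an adaptive controller keep, uniformly in the dimension, without a doubly exponential transient?*

For the class of plants with nonreciprocity at most $\nu$ (Definition 2), the threshold is

$$\boxed{\ \nu+2\rho^2=1.\ }$$

- **Below the threshold.** If $\nu+2\rho^2\le1-\varepsilon$, an efficient deterministic controller has gain $2^{m\cdot\mathrm{poly}(n,M,1/\varepsilon)}$, where $M$ bounds the plant's magnitude and $\gamma$. It is not told $h$, $\gamma$ or $\nu$. For deterministic controllers, an exponent linear in $m$ is necessary.
- **Above the threshold.** If $\nu+2\rho^2>1$ and $M\ge6/\rho$, every controller suffers doubly exponential gain. This holds even for stable first-order plants, memoryless misspecification and randomized controllers.

Every reciprocal plant has $\nu=0$. Unknown sensor and actuator gains of bounded spread keep $\nu$ bounded away from one. Fully actuated systems, with no symmetry at all, have arbitrarily small $\nu$ once the input is rescaled. The condition on $\nu$ does not tighten as the margin $1/\gamma$ shrinks, so the result does not come from treating asymmetry as extra misspecification.

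### 1.2 Related work

**Robust adaptive control.** The examples of Rohrs et al. (1985) led to modified adaptive laws that tolerate small unmodeled dynamics (Praly, 1984; Ioannou and Sun, 1996). French (2002) and French, Ilchmann and Ryan (2006) prove gap and graph topology robustness for minimum-phase plants. Switching among finitely many controllers covers general classes (Cusumano and Poolla, 1988; Anderson et al., 2000). The closest work is Chen et al. (2022), whose model and questions we take up.

**Minimax and online adaptive control.** Rantzer (2021, 2026) obtains $\ell_2$-gain bounds for finite model sets and for an unknown input vector. Our use of data Gram matrices and convexified model residuals has a precedent there. Yu, Ho and Wierman (2022) stabilize unknown systems under bounded disturbances, and Ho (2026) finds the exact minimax peak for a scalar system. Our update is a perceptron step, in the tradition of recursive aim inequalities (Bondarko and Yakubovich, 1992).

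**Reciprocity.** Reciprocal systems and their Lagrangian geometry are well understood (Willems, 1972; van der Schaft, Sepulchre and Chaffey, 2025). Wahlberg, Syberg and Hjalmarsson (2010) use time reversal to apply an adjoint experimentally. We use it to generate constraints that require no experiment. The inertia calculations below follow indefinite quadratic control (Hassibi, Sayed and Kailath, 1999).

### 1.3 Structure of the paper

Section 2 defines the setting, Section 3 gives the results and the algorithm, and Section 4 lays out the analysis. Appendix A bounds the nonreciprocity of several plant classes. Appendices B and C prove the upper and lower bounds, and Appendix D analyzes exhaustive search.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Signals vanish at negative times, $\xi_t=(y_t,u_t)$, and $\xi_{0:t}$ stacks $\xi_0,\dots,\xi_t$.

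With $z$ the unit delay, let $G(z)=[D(z),-N(z)]=\sum_{i=0}^nG_iz^i$, so that (1) reads $G\xi=w+f$. The transfer matrix is the formal power series $P=D^{-1}N$. The norm $\|G\|_\infty=\sup_{|z|<1}\|G(z)\|$ bounds the gain of $G$ on every finite horizon. For a finite signal $\xi$, we truncate $G\xi$ to the same length.

**Assumption 1.** The misspecification may depend arbitrarily on the past, subject to $\|w_{0:t}\|\le h\|\xi_{0:t-1}\|$ for all $t$.

**Definition 1 (Gain).** A controller $\mathcal A$ chooses $u_t$ from $y_{0:t}$, and is deterministic unless stated otherwise. Its $\ell_2$-gain, denoted $\mathrm{gain}(\mathcal A;G,h)$, is the least $\Gamma$ such that $\|\xi_{0:T}\|\le\Gamma\|f_{0:T}\|$ for all $T$, all $f$ and all admissible $w$. Set $\gamma(G)=\inf_{\mathcal A}\mathrm{gain}(\mathcal A;G,0)$.

A controller with gain $\gamma'$ at $h=0$ has gain at most $\gamma'/(1-h\gamma')$ when $h\gamma'<1$. A known plant therefore tolerates every $\rho<1$.

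**Assumption 2.** The controller knows $n\ge1$ and a number $M\ge1$ with $\|G\|_\infty\le M$ and $\gamma(G)\le M$.

**Nonreciprocity.** Let $S_k=\{\xi\in\mathbb R^{2mk}:G\xi=0\}$ be the space of noise-free trajectories of length $k$. Define the orthogonal map $\mathcal J$ on $\mathbb R^{2mk}$ by

$$(\mathcal J\xi)_t=(u_{k-1-t},\,-y_{k-1-t}),\qquad 0\le t<k.$$

It reverses time and exchanges inputs with outputs.

**Definition 2.** The nonreciprocity $\nu(G)\in[0,1]$ is the least $\nu$ such that

$$|\langle\xi',\mathcal J\xi\rangle|\le\nu\|\xi\|\|\xi'\|\qquad\text{for all }k\text{ and all }\xi,\xi'\in S_k.$$

Equivalently, $\nu(G)$ is the supremum of the relative distance from a finite trajectory of $P$ to the trajectories of $P^\top$ (Appendix A).

**Proposition 1.**

1. If $\Lambda P$ is symmetric for some constant matrix $\Lambda$, then $\nu(G)\le\|I-\Lambda\|$. In particular, $P=P^\top$ gives $\nu(G)=0$.
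2. If $P-P^\top$ is stable, then $\nu(G)\le\|P-P^\top\|_\infty$.
3. If $P=z^rP_1$ and $P_1$ has a stable causal inverse, then $\nu(G)\le2\|P_1^{-1}\|_\infty$.

For example, let $P=E_1P_0E_2$, with $P_0$ symmetric and $E_1,E_2$ unknown positive diagonal matrices. If $E_2E_1^{-1}$ has condition number at most $\kappa$, taking $\Lambda$ to be a suitable multiple of it gives $\nu(G)\le(\kappa-1)/(\kappa+1)$. Our controller then tolerates every $\rho<1/\sqrt{1+\kappa}$.

## 3 Main Algorithm and Results

**Theorem 2.** Let $\varepsilon\in(0,1)$. Suppose Assumptions 1 and 2 hold and

$$\nu(G)+2h^2\gamma(G)^2\le1-\varepsilon .$$

Then Algorithm 1, given only $m,n,M,\varepsilon$, has $\ell_2$-gain at most $2^{m\cdot\mathrm{poly}(n,M,1/\varepsilon)}$. Each time step uses $\mathrm{poly}(m,n,M,1/\varepsilon)$ exact arithmetic operations and spectral decompositions of matrices of that size.

**Theorem 3.** Let $\nu\in[0,1]$ and $\rho\in(0,1)$ satisfy $\nu+2\rho^2>1$. There is $\delta=\delta(\nu,\rho)>0$ with the following property. For every $m\ge2$ and every possibly randomized controller, there exist

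- a stable plant of order one with $\nu(G)\le\nu$ and $\|G\|_\infty,\gamma(G)\le6/\rho$,
- a misspecification $w_t=\Delta(\xi_{t-1})$ with $\|\Delta(\xi)\|\le(\rho/\gamma(G))\|\xi\|$, and
- a disturbance of unit energy,

such that, with probability at least $1/2$,

$$\|y_T\|\ge(1+\delta)^T\qquad\text{at }T=\big\lfloor\tfrac14e^{\delta^2(m-1)/2}\big\rfloor .$$

To combine these results, define the minimax gain

$$\Gamma_m(\nu,\rho)=\inf_{\mathcal A}\ \sup_G\ \mathrm{gain}\big(\mathcal A;G,\rho/\gamma(G)\big),$$

where $G$ ranges over the plants with $\nu(G)\le\nu$ that satisfy Assumption 2.

**Corollary 4.** Fix $n\ge1$, $\nu\in[0,1]$, $\rho\in(0,1)$ and $M\ge6/\rho$. As $m\to\infty$,

$$\begin{aligned}\Gamma_m(\nu,\rho)&=2^{\Theta(m)}&&\text{if }\nu+2\rho^2<1,\\ 2^{2^{\Omega(m)}}\le\Gamma_m(\nu,\rho)&\le2^{2^{O(m^2)}}&&\text{if }\nu+2\rho^2>1.\end{aligned}$$

The two bounds not supplied by Theorems 2 and 3 are proved in Appendices C.2 and D. Theorem 2 also covers the setting of Chen et al. (2022).

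**Corollary 5.** Let $x_{t+1}=Ax_t+Bu_t+w_t+f_t$ in $\mathbb R^d$, with $x_0=u_0=w_0=0$ and $\|w_{1:t}\|\le h\|x_{1:t}\|$. Suppose $\|A\|,\|B\|\le M_0$ and $\sigma_{\min}(B)\ge L$, for known $0<L\le1\le M_0$. If $2h^2\le1-\varepsilon$, an efficient controller has gain $2^{d\cdot\mathrm{poly}(M_0/L,1/\varepsilon)}$ from $f$ to $x$.

This replaces robustness $1/(12\sqrt d)$ by any constant below $1/\sqrt2$. The dependence of the gain on $M_0/L$ is worse than in their bound $(M_0d/L)^{O(d)}$.

**The estimate.** The algorithm learns a quadratic test that genuine trajectories pass. For a nonzero signal $\xi$ of length $k$, let

$$\zeta_t=(\xi_t,\dots,\xi_{t-n}),\qquad Z(\xi)=\frac1{\|\xi\|^2}\sum_{t=0}^{k-1}\zeta_t\zeta_t^\top .$$

A symmetric matrix $\Pi$ of size $2m(n+1)$ assigns to $\xi$ the *score* $\langle\Pi,Z(\xi)\rangle$. This is the Rayleigh quotient of the symmetric $2mk\times2mk$ matrix $\Pi^{[k]}$ defined by $\xi^\top\Pi^{[k]}\xi=\sum_{t<k}\zeta_t^\top\Pi\zeta_t$.

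We keep $\Pi$ in $\mathcal K=\{0\preceq\Pi\preceq2M^4I\}$. The Frobenius projection onto $\mathcal K$, denoted $\mathrm{clip}$, truncates eigenvalues. The parameters are

$$\eta=\frac\varepsilon{14},\qquad\sigma=\frac\eta{(n+1)^2},\qquad\beta=2(n+1)M^4,\qquad\ell=\Big\lceil\frac{\beta^2}{\eta^2}\ln\frac{4n\beta^2}{\eta^2}\Big\rceil,$$

$$K=(2\ell+1)n+1,\qquad g=\frac\eta K,\qquad c=\frac{2\beta^2}g,\qquad R=\frac{4c}g .$$

None of them depends on $m$.

---

**Algorithm 1: Control by time reversal**

Set $\Pi=0$ and play zero until a nonzero output is observed. Then repeat the following epoch, which starts at a time $t_0$ when $y_{t_0}$ has been seen and $u_{t_0}$ is still to be chosen.

1. While some $k\le K$ has $\lambda_{mk}(\Pi^{[k]})<\frac12-\eta$:
   - Let $W$ be spanned by eigenvectors for the $mk+1$ smallest eigenvalues of $\Pi^{[k]}$.
   - Choose $\xi\ne0$ with $\xi\in W$ and $\mathcal J\xi\in W$.
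   - Set $\Pi\leftarrow\mathrm{clip}\big(\Pi+\frac\sigma2(Z(\xi)+Z(\mathcal J\xi))\big)$.
2. Run Algorithm 2.
3. If it returns after time $t_1$, set $\Pi\leftarrow\mathrm{clip}(\Pi-\sigma Z(\xi_{0:t_1}))$, using the whole observed trajectory. Start the next epoch at time $t_1+1$.

---

**Algorithm 2: Stabilize or refute**

Let $E=\|\xi_{0:t_0-1}\|^2+\|y_{t_0}\|^2$. The linear feedback laws $\pi_j$ and the vector $v$ are computed from $\Pi$ and $\theta$ as in Lemma 8.

- **Probe.** If some $k\le K$ has $\lambda_{mk+1}(\Pi^{[k]})>\frac12-5\eta+2kg$, take the least such $k$ and set $\theta=\frac12-5\eta+(2k-1)g$. Play $u_{t_0}=R\sqrt E\,v$. Then play $\pi_{k-1},\dots,\pi_1$ for one step each, and return.
- **Hold.** Otherwise set $\theta=\frac12-2\eta$. Play $\pi_K$ until $\|\xi_{0:t}\|^2\ge RE$. If this happens, play $\pi_K,\dots,\pi_1$ for one step each, and return.

---

## 4 Analysis

Throughout this section the hypotheses of Theorem 2 hold, and we write $\gamma=\gamma(G)$, $\nu=\nu(G)$ and $\rho=h\gamma$. The target of learning is the matrix $\Pi^\star$ defined by

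$$\zeta_t^\top\Pi^\star\zeta_t=\gamma^2\Big\|\sum_{i=0}^nG_i\xi_{t-i}\Big\|^2+\frac\nu2\|\xi_t\|^2 .$$

Since $\|[G_0,\dots,G_n]\|\le\|G\|_\infty\le M$, we have $\Pi^\star\in\mathcal K$. Its scores are

$$\langle\Pi^\star,Z(\xi)\rangle=\gamma^2\frac{\|G\xi\|^2}{\|\xi\|^2}+\frac\nu2. \tag{2}$$

**Two sources of information (see App. B.1).** A signal and its reversal cannot both be close to trajectories of the plant. This gives lower bounds on $\Pi^\star$ without any data.

**Lemma 6.** Every nonzero finite signal satisfies $\frac12\langle\Pi^\star,Z(\xi)+Z(\mathcal J\xi)\rangle\ge\frac12$.

Observations give upper bounds, once they are large compared with the disturbance.

**Lemma 7.** If the observed trajectory is nonzero and $\|\xi_{0:t}\|\ge2M\|f_{0:t}\|/\eta$, then $\langle\Pi^\star,Z(\xi_{0:t})\rangle\le\frac12-6\eta$.

In Step 1 the subspace $W$ has more than half the ambient dimension. Hence $W\cap\mathcal J^{-1}W\ne\{0\}$, and the required signal exists. Both it and its reversal score below $\frac12-\eta$ under $\Pi$, so Lemma 6 exposes an error in the estimate. When Step 1 stops, at least half the eigenvalues are large at every horizon up to $K$.

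**From eigenvalues to causal feedback (see App. B.2).** This eigenvalue count lets the controller force a high score. Let $s_t=(\xi_{t-1},\dots,\xi_{t-n})$, so that $\zeta_t=(\xi_t,s_t)$. For $\Pi\in\mathcal K$ and $\theta\in[0,1]$, put

$$q(\xi_t,s_t)=\zeta_t^\top\Pi\zeta_t-\theta\|\xi_t\|^2,\qquad Q_j=\Pi^{[j]}-\theta I .$$

Call $Q_j$ *split* if $\lambda_{mj}(Q_j)\ge g$ and $\lambda_{mj+1}(Q_j)\le-g$. When $Q_j$ is invertible, let $V_j(s)$ be the stationary value of $\sum_{t<j}q(\xi_t,s_t)$ over $\xi_0,\dots,\xi_{j-1}$, given $s_0=s$. Set $V_0=0$, and write $s^+$ for the state that follows $(\xi,s)$.

**Lemma 8.** Suppose $Q_1,\dots,Q_{j-1}$ are split. Then the quadratic form $\Psi_j(\xi,s)=q(\xi,s)+V_{j-1}(s^+)$ has norm at most $c$. Moreover:

1. If $Q_j$ is split, then $\|V_j\|\le c$. There is a linear law $u=\pi_j(y,s)$ of norm at most $R^2$ under which $\Psi_j(\xi,s)\ge V_j(s)$ for all $y$ and $s$.
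2. If $\lambda_{mj+1}(Q_j)>g$, there is a unit vector $v$ with $\Psi_j((0,v),0)\ge g$.

Holding can last indefinitely, so we also need the values to settle as the horizon grows.

**Lemma 9.** In the holding case, $\|V_K-V_{K-1}\|\le\eta/(2n)$.

**Counting epochs (see App. B.3).** Whatever the plant does, a completed epoch produces a trajectory with a high score under the current estimate.

**Lemma 10.** Algorithm 2 is well defined. If it returns after time $t_1$, then $\langle\Pi,Z(\xi_{0:t_1})\rangle\ge\frac12-5\eta$.

Once the trajectory dominates the disturbance, Lemmas 7 and 10 show that every completed epoch moves $\Pi$ toward $\Pi^\star$. For fixed $n,M,\varepsilon$ this can happen only $O(m)$ times, and each epoch enlarges the trajectory by a factor independent of $m$. Earlier updates may be wrong, but they leave $\Pi$ in $\mathcal K$. The algorithm therefore needs no estimate of the disturbance energy.

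## 5 Conclusions

For square plants of fixed order, with a fixed and sufficiently large bound $M$, the curve $\nu+2\rho^2=1$ separates singly from doubly exponential minimax gain. An efficient algorithm covers the whole region below the curve, including partially observed and underactuated plants with misspecified inputs.

The threshold is sharp for the class of all plants with nonreciprocity at most $\nu$. Smaller classes may tolerate more. We have not settled the behavior on the curve or the exact second exponent above it. The exponent in Theorem 2 is polynomial in $M$, and it would be valuable to make it logarithmic.

## References

- B. D. O. Anderson, T. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, A. S. Morse. Multiple model adaptive control, part 1: Finite controller coverings. *Int. J. Robust Nonlinear Control*, 2000.
- V. Bondarko, V. Yakubovich. The method of recursive aim inequalities in adaptive control theory. *Int. J. Adaptive Control Signal Process.*, 1992.
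- X. Chen, U. Ghai, E. Hazan, A. Megretski. Robust online control with model misspecification. *L4DC*, 2022. arXiv:2107.07732.
- X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- S. Cusumano, K. Poolla. Adaptive control of uncertain systems: A new approach. *ACC*, 1988.
- S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.
- M. French. Gap metric robustness of adaptive controllers. *MTNS*, 2002.
- M. French, A. Ilchmann, E. Ryan. Robustness in the graph topology of a common adaptive controller. *SIAM J. Control Optim.*, 2006.
- B. Hassibi, A. Sayed, T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.
- D. Ho. Consistent model chasing is minimax optimal. arXiv:2608.13651, 2026.
- P. Ioannou, J. Sun. *Robust Adaptive Control*. Prentice Hall, 1996.
- L. Praly. Robust model reference adaptive controllers, part I: Stability analysis. *CDC*, 1984.
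- A. Rantzer. Minimax adaptive control for a finite set of linear systems. *L4DC*, 2021.
- A. Rantzer. Minimax optimal dual control: The single input case. arXiv:2604.18550, 2026.
- C. Rohrs, L. Valavani, M. Athans, G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control*, 1985.
- A. van der Schaft, R. Sepulchre, T. Chaffey. Symmetry in linear physical systems. arXiv:2504.02062, 2025.
- B. Wahlberg, M. B. Syberg, H. Hjalmarsson. Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica*, 2010.
- J. C. Willems. Dissipative dynamical systems, part II. *Arch. Rational Mech. Anal.*, 1972.
- J. Yu, D. Ho, A. Wierman. Online adversarial stabilization of unknown networked systems. arXiv:2203.02630, 2022.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, part I. *IEEE Trans. Automat. Control*, 1966.

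## Appendix A: Bounds on Nonreciprocity

Let $\xi$ and $\xi'$ be length-$k$ trajectories of $P=\sum P^{(i)}z^i$ and $\tilde P=\sum\tilde P^{(i)}z^i$, respectively. Expanding the convolutions gives

$$\langle\xi',\mathcal J\xi\rangle=\sum_{t<k}\big(\langle y'_t,u_{k-1-t}\rangle-\langle u'_t,y_{k-1-t}\rangle\big)=\sum_{i+j+l=k-1}u_l^\top\big(\tilde P^{(i)}-P^{(i)\top}\big)u'_j. \tag{3}$$

This vanishes when $\tilde P=P^\top$. Counting dimensions, $\mathcal JS_k$ is the orthogonal complement of the trajectory space of $P^\top$. This proves the equivalent form of Definition 2.

**Proof of Proposition 1.** Let $\xi,\xi'\in S_k$.

1. The pairs $(\Lambda y,u)$ and $(\Lambda y',u')$ are trajectories of the symmetric plant $\Lambda P$, so their pairing (3) is zero. Subtracting it from the pairing of $\xi$ and $\xi'$ gives
$$|\langle\xi',\mathcal J\xi\rangle|\le\|I-\Lambda\|\big(\|y'\|\|u\|+\|u'\|\|y\|\big)\le\|I-\Lambda\|\|\xi\|\|\xi'\|.$$
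2. The last expression in (3) pairs the reversal of $u$ with $(P-P^\top)u'$. Apply Cauchy–Schwarz.
3. The outputs vanish before time $r$, so (3) involves the inputs only up to time $k-1-r$. We have $\|u_{0:k-1-r}\|\le\|P_1^{-1}\|_\infty\|y\|$, and likewise for $u'$. The pairing is therefore at most $2\|P_1^{-1}\|_\infty\|y\|\|y'\|$ in absolute value. ∎

**Proof of Corollary 5.** Put $\mu=\varepsilon L/(20M_0)$, and take $x_{t+1}$ and $\mu u_{t+1}$ as the output and input at time $t$. This gives (1) with $D=I-zA$ and $N=zB/\mu$, and Assumption 1 holds.

Proposition 1(3), with $P_1^{-1}=\mu B^{-1}(I-zA)$, gives $\nu\le2\mu(1+M_0)/L\le\varepsilon/5$. The deadbeat law $u_t=-B^{-1}Ax_t$ gives $\gamma^2\le1+(\mu M_0/L)^2=1+\varepsilon^2/400$. Hence $\nu+2h^2\gamma^2\le1-\varepsilon/2$. Apply Theorem 2 with $M=1+M_0+M_0/\mu$. ∎

## Appendix B: Full Analysis

### B.1 Constraints on the target

**Proof of Lemma 6.** Let $\xi$ have length $k$. We first show that

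$$\operatorname{dist}(\xi,S_k)\le\gamma\|G\xi\|. \tag{4}$$

For any $\gamma'>\gamma$, run a controller of nominal gain at most $\gamma'$ with $w=0$ and $f=G\xi$. Its trajectory $\xi'$ satisfies $G\xi'=G\xi$ and $\|\xi'\|\le\gamma'\|G\xi\|$. Since $\xi-\xi'\in S_k$, letting $\gamma'\downarrow\gamma$ proves (4).

Let $p$ and $p'$ be the orthogonal projections of $\xi$ and $\mathcal J\xi$ onto $S_k$, and put $a=\|p\|^2+\|p'\|^2$. Then $a=\langle\xi,p+\mathcal J^\top p'\rangle$. By Definition 2,

$$\|p+\mathcal J^\top p'\|^2\le a+2\nu\|p\|\|p'\|\le(1+\nu)a .$$

Cauchy–Schwarz now gives $a\le(1+\nu)\|\xi\|^2$. Consequently,

$$\operatorname{dist}(\xi,S_k)^2+\operatorname{dist}(\mathcal J\xi,S_k)^2=2\|\xi\|^2-a\ge(1-\nu)\|\xi\|^2 .$$

By (2) and (4), the two scores add up to at least $(1-\nu)+\nu=1$. ∎

**Proof of Lemma 7.** Assumption 1 gives

$$\gamma\|(G\xi)_{0:t}\|\le\rho\|\xi_{0:t}\|+M\|f_{0:t}\|\le(\rho+\eta/2)\|\xi_{0:t}\|.$$

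Since $\rho+\eta/4\le1$, the score (2) is at most $\rho^2+\eta+\nu/2$. By hypothesis, $\rho^2+\nu/2\le\frac12-7\eta$. ∎

### B.2 The feedback laws

As a quadratic form in $(\xi_{0:j-1},s_0)$, the sum $\sum_{t<j}q(\xi_t,s_t)$ has a matrix

$$\begin{pmatrix}Q_j&X_j\\X_j^\top&C_j\end{pmatrix}. \tag{5}$$

Each sample occurs in at most $n+1$ windows. Thus (5) is a difference of two positive semidefinite matrices of norm at most $\beta$, and its own norm is at most $\beta$. The matrix of $V_j$ is $C_j-X_j^\top Q_j^{-1}X_j$. By time invariance, deleting the first block row and column of $Q_j$ leaves $Q_{j-1}$.

We use Haynsworth's formula: the inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and its Schur complement.

**Proof of Lemma 8.** The form $\Psi_j$ is the Schur complement of $Q_{j-1}$ in (5), so its norm is at most $\beta+\beta^2/g\le c$. Let $H$ be its $\xi\xi$ block, which is the Schur complement of $Q_{j-1}$ in $Q_j$.

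*Part 1.* The same estimate gives $\|V_j\|\le c$. By Haynsworth's formula, $H$ is invertible and has $m$ positive eigenvalues. These are at least $g$, because $H^{-1}$ is a principal block of $Q_j^{-1}$. Completing the square,

$$\Psi_j(\xi,s)=V_j(s)+(\xi-Fs)^\top H(\xi-Fs),\qquad\|F\|\le c/g .$$

Let the columns of $\binom{Y_1}{Y_2}$ be an orthonormal basis of the positive eigenspace of $H$, with $m\times m$ blocks. Put $\tau=g/(3c)$. Form $\tilde Y_1$ by raising to $\tau$ every singular value of $Y_1$ that is smaller than $\tau$. Then $\|\tilde Y_1-Y_1\|\le\tau$ and $\|\tilde Y_1^{-1}\|\le1/\tau$. Every vector $x=(\tilde Y_1a,Y_2a)$ satisfies

$$x^\top Hx\ge(g-2c\tau-c\tau^2)\|a\|^2\ge0 .$$

Write $Fs=(F^ys,F^us)$ and define

$$\pi_j(y,s)=F^us+Y_2\tilde Y_1^{-1}(y-F^ys).$$

Under this law $\xi-Fs$ has the form $(\tilde Y_1a,Y_2a)$, so $\Psi_j\ge V_j$. The norm of the law is at most $c/g+(3c/g)(1+c/g)\le R^2$.

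*Part 2.* Subtract $gI$ from the first diagonal block of $Q_j$. The result dominates $Q_j-gI$, so it has at least $mj+1$ positive eigenvalues. The Schur complement of $Q_{j-1}$ in it is $H-gI$, which therefore has at least $m+1$ positive eigenvalues. Its positive eigenspace meets the $m$-dimensional subspace $\{y=0\}$ nontrivially. Any unit vector $(0,v)$ in the intersection will do. ∎

**Proof of Lemma 9.** We use polynomial approximation of a banded inverse, as in Demko, Moss and Smith (1984). In the holding case, for every $j\le K$,

$$\lambda_{mj}(\Pi^{[j]})\ge\tfrac12-\eta,\qquad\lambda_{mj+1}(\Pi^{[j]})\le\tfrac12-3\eta. \tag{6}$$

All eigenvalues of $Q_j$ thus have modulus in $[\eta,\beta]$. The polynomial $p(x)=\beta^{-2}x\sum_{i<\ell}(1-x^2/\beta^2)^i$ has degree $2\ell-1$, and

$$\|Q_j^{-1}-p(Q_j)\|=\|Q_j^{-1}(I-Q_j^2/\beta^2)^\ell\|\le\eta^{-1}e^{-\ell\eta^2/\beta^2}\le\frac\eta{4n\beta^2}.$$

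The state $s_0$ enters only the first $n$ windows. For $j\ge n$, therefore, $C_j$ and the first $n$ block rows of $X_j$ do not depend on $j$, and the other rows of $X_j$ vanish.

The matrix $Q_j$ has block bandwidth $n$. Hence the leading $n\times n$ blocks of $p(Q_j)$ involve only blocks of $Q_j$ with indices below $2\ell n$. Those blocks are the same for all $j\ge(2\ell+1)n=K-1$.

It follows that $C_j-X_j^\top p(Q_j)X_j$ is the same matrix for $j=K-1$ and $j=K$. In each case it is within $\eta/(4n)$ of $V_j$. ∎

### B.3 Final $\ell_2$-gain bound

**Proof of Lemma 10.** Write $q_t=q(\xi_t,s_t)$, using the current $\Pi$ and $\theta$ at all times. Then

$$\langle\Pi,Z(\xi_{0:t_1})\rangle=\theta+\frac{\sum_{t\le t_1}q_t}{\|\xi_{0:t_1}\|^2},\qquad\sum_{t<t_0}q_t\ge-E,\qquad\|(y_{t_0},s_{t_0})\|^2\le E .$$

*Probe.* For $j<k$, minimality of $k$ gives $\lambda_{mj+1}(\Pi^{[j]})\le\theta-g$. Since Step 1 has stopped, $\lambda_{mj}(\Pi^{[j]})\ge\frac12-\eta\ge\theta+g$. Thus $Q_1,\dots,Q_{k-1}$ are split, while $\lambda_{mk+1}(Q_k)>g$. Lemma 8 supplies $\pi_1,\dots,\pi_{k-1}$, and its second part with $j=k$ supplies $v$. The inequalities of the first part telescope, giving

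$$\sum_{t=t_0}^{t_1}q_t\ge\Ps_k(\xi_{t_0},s_{t_0})\ge(gR^2-2cR-c)E\ge E,$$

where $\Ps_k$ denotes the form $\Psi_k$ of Lemma 8 and we used $gR=4c$. The score is at least $\theta\ge\frac12-5\eta$.

*Hold.* By (6), all of $Q_1,\dots,Q_K$ are split. At each holding step, Lemmas 8 and 9 give

$$q_t\ge V_K(s_t)-V_K(s_{t+1})-\frac\eta{2n}\|s_{t+1}\|^2 .$$

The last $K$ steps telescope from $V_K$ to $V_0=0$. Since $\sum_{t\le t_1}\|s_{t+1}\|^2\le n\|\xi_{0:t_1}\|^2$,

$$\sum_{t\le t_1}q_t\ge-(1+c)E-\frac\eta2\|\xi_{0:t_1}\|^2\ge-\eta\|\xi_{0:t_1}\|^2 .$$

The last step uses $E\le\|\xi_{0:t_1}\|^2/R$ and $(1+c)/R\le g/2\le\eta/2$. The score is at least $\theta-\eta=\frac12-3\eta$. ∎

**Proof of Theorem 2.**

*Progress.* Each update has the form $\Pi\leftarrow\mathrm{clip}(\Pi+\sigma Y)$ with $\|Y\|_F\le n+1$, because $\|Z(\xi)\|_F\le\operatorname{tr}Z(\xi)\le n+1$. Call it *sound* if $\langle\Pi^\star-\Pi,Y\rangle\ge\eta$. Projection onto $\mathcal K$ does not increase the distance to $\Pi^\star$. A sound update therefore reduces $\|\Pi-\Pi^\star\|_F^2$ by at least

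$$2\sigma\eta-\sigma^2(n+1)^2=\frac{\eta^2}{(n+1)^2}.$$

The squared diameter of $\mathcal K$ is at most $2m(n+1)(2M^4)^2$. From any starting point, there can be at most

$$U=2m(n+1)\beta^2/\eta^2$$

consecutive sound updates.

Every update in Step 1 is sound by Lemma 6, so that loop ends within $U$ iterations. All matrices involved have size $O(mK)$, and $Z(\xi_{0:t})$ is maintained by running sums. This proves the claim about computation.

*Growth in one epoch.* Fix $T$, and let $\phi=\|f_{0:T}\|$ and $e_t=\|\xi_{0:t}\|+\phi$ for $t\le T$. If no epoch starts by time $T$, then $\xi_{0:T}=0$ and we are done.

Since $y_0=D_0^{-1}f_0$ under every controller, $\|D_0^{-1}\|\le\gamma$. Equation (1) then gives

$$\|y_t\|\le\gamma\big((M+h)\|\xi_{0:t-1}\|+\phi\big)\le2M^2e_{t-1}. \tag{7}$$

Every control played satisfies $\|u_t\|\le R^2\|(\xi_{0:t-1},y_t)\|\le3M^2R^2e_{t-1}$. Hence $e_t\le7M^2R^2e_{t-1}\le R^3e_{t-1}$.

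While holding below the energy threshold, $e_t\le\sqrt{RE}+\phi\le R^3e_{t_0-1}$. An epoch contains at most $K+1$ other steps. Every complete or incomplete epoch thus multiplies $e_t$ by at most $R^{3(K+2)}$.

*Number of epochs.* Let $t^*\le T$ be the last end of an epoch at which $\|\xi_{0:t^*}\|<2M\phi/\eta$. If there is none, let $t^*$ be the time just before the first epoch. In both cases $e_{t^*}\le(1+2M/\eta)\phi$.

By Lemmas 6, 7 and 10, all updates of the epochs ending in $(t^*,T]$ are sound. There are at most $U$ such epochs, followed by at most one incomplete epoch. Therefore

$$\|\xi_{0:T}\|\le\Big(1+\frac{2M}\eta\Big)R^{3(K+2)(U+1)}\,\|f_{0:T}\| .$$

The quantities $K$, $R$ and $U/m$ are bounded by polynomials in $n,M,1/\varepsilon$. ∎

## Appendix C: Lower Bounds

### C.1 Above the threshold

**Proof of Theorem 3.** One output will be driven by a hidden input direction. Approximate reciprocity forces a coupling in the opposite direction, which could reveal it. Above the threshold, the misspecification is strong enough both to cancel that coupling and to destabilize the output.

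*The plants.* Set

$$\alpha=\max\Big\{\frac{1-\nu}2,\frac{\rho^2}4\Big\},\qquad x=\sqrt{\frac{1-\alpha}\alpha},\qquad\delta=\frac{\rho\sqrt\alpha-\alpha}2 .$$

Then $\alpha\le\frac12$, so $x\ge1$. Also $\alpha<\rho^2$, so $\delta>0$.

Let $a$ be the first coordinate vector. Let $b$ have first coordinate zero and all other coordinates $\pm1/\sqrt{m-1}$. Define $G_b$ by

$$D=\big(1-(1-\alpha)z\big)(aa^\top+x\,bb^\top)+(I-aa^\top-bb^\top),\qquad N=\alpha z\,(x\,ab^\top+ba^\top).$$

This plant is stable, and $\|G_b\|_\infty\le3x\le3/\sqrt\alpha\le6/\rho$. Its transfer matrix is

$$P=\frac{\alpha z}{1-(1-\alpha)z}\big(x\,ab^\top+x^{-1}ba^\top\big).$$

For $\Lambda=2\alpha\,aa^\top+2(1-\alpha)(I-aa^\top)$, the matrix $\Lambda P$ is symmetric, because $\alpha x^2=1-\alpha$. Proposition 1 gives $\nu(G_b)\le1-2\alpha\le\nu$.

*The known-plant gain.* Let superscripts denote components along $a$ and $b$. With $w=0$ and $u_t=-x\,y_t^a\,b-x^{-1}y_t^b\,a$, the closed loop is

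$$y_t^a=f_t^a,\qquad y_t^b=(1-x^{-2})\,y_{t-1}^b+x^{-1}f_t^b,$$

and $y_t=f_t$ on the orthogonal complement of $a$ and $b$. Thus $\|y^b\|\le x\|f^b\|$ on every horizon. It follows that $\|\xi\|^2\le(1+x^2)\|f\|^2=\|f\|^2/\alpha$. Hence $\gamma(G_b)\le\alpha^{-1/2}\le2/\rho$.

*The misspecification.* Let $\psi(u)$ be $\langle b,u\rangle$ truncated to the interval $[-\delta\|u\|,\delta\|u\|]$. Define

$$\Delta_b(y,u)=\big((\alpha+\delta)\,y^a-\alpha x\,\psi(u)\big)\,a-\alpha\,u^a\,b .$$

Since $a\perp b$ and $\alpha x\le1$,

$$\|\Delta_b(\xi)\|\le(\alpha+\delta)\|\xi\|+\delta\|u\|\le\rho\sqrt\alpha\,\|\xi\|\le\frac\rho{\gamma(G_b)}\|\xi\| .$$

Take $f_0=a$ and $f_t=0$ for $t\ge1$. As long as the previous controls satisfy $|\langle b,u_s\rangle|\le\delta\|u_s\|$, we have $(Nu)_t+w_t=(\alpha+\delta)y_{t-1}^a\,a$. The output is then

$$y_t=(1+\delta)^t\,a. \tag{8}$$

*The hidden direction.* Fix the controller's random seed, and let $u_0,\dots,u_{T-1}$ be its responses to the sequence (8). They do not depend on $b$. If the signs of $b$ are uniformly random, Hoeffding's inequality gives

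$$\Pr\big(|\langle b,u_s\rangle|>\delta\|u_s\|\big)\le2e^{-\delta^2(m-1)/2}.$$

By a union bound, with probability at least $1/2$ none of these $T$ events occurs. In that case, by induction, the actual output follows (8) through time $T$. Averaging over the seed yields a fixed $b$ for which this happens with probability at least $1/2$. ∎

### C.2 An exponential gain is necessary

We adapt the hidden-direction argument of Chen and Hazan (2021) to symmetric matrices. Consider $y_t=Ay_{t-1}+u_{t-1}+f_t$, with $A=A^\top$ and $\|A\|\le4$. Such a plant has $\nu=0$ and $\|G\|_\infty\le\sqrt{26}$. The law $u=-Ay$ gives $\gamma\le\sqrt{17}$. It therefore belongs to every class in Corollary 4.

Fix a deterministic controller. Take $w=0$ and let $f$ be a unit impulse, so that $\|y_0\|=1$. Put $T=\lfloor(m-1)/2\rfloor$. For $t=0,\dots,T-1$, after the controller chooses $u_t$:

- Let $a_t$ be the normalized component of $y_t$ orthogonal to $y_0,\dots,y_{t-1}$.
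- Choose a unit vector $b_t$ orthogonal to $y_0,\dots,y_t$, to $u_t$, and to $b_0,\dots,b_{t-1}$. There are at most $2t+2<m$ constraints.
- Set $y_{t+1}=u_t+2\sum_{s\le t}(b_sa_s^\top+a_sb_s^\top)\,y_t$.

Then $\langle b_t,y_{t+1}\rangle=2\langle a_t,y_t\rangle$. The component of the output orthogonal to all earlier outputs thus at least doubles at every step. So each $a_t$ is well defined, and $\|y_T\|\ge2^T$.

Let $A=2\sum_{s<T}(b_sa_s^\top+a_sb_s^\top)$. Its norm is at most $4$, since both families are orthonormal. The terms with $s>t$ annihilate $y_t$, so this fixed plant generates the constructed trajectory. Hence $\Gamma_m(\nu,\rho)\ge2^{\lfloor(m-1)/2\rfloor}$. ∎

## Appendix D: Exhaustive Search

We prove the last upper bound of Corollary 4 by the method of Cusumano and Poolla (1988).

*The candidates.* Put $\delta=(1-\rho)/(4M)$. A volume argument gives a $\delta$-net $\mathcal N$ of the plant class in $\|\cdot\|_\infty$, contained in the class, with

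$$|\mathcal N|\le(1+2M/\delta)^{2(n+1)m^2}.$$

For each $\hat G\in\mathcal N$, choose a controller of nominal gain at most $\hat\gamma$, where $1/\hat\gamma=1/\gamma(\hat G)-\delta$. Then $\hat\gamma\le2M$.

*The switching rule.* Try these controllers cyclically, restarting each with empty memory. Let $\xi^{\rm old}$ and $\xi^{\rm new}$ be the parts of the trajectory before and during the current trial. Switch when $\|\xi^{\rm new}\|>(3M/\delta)\|\xi^{\rm old}\|$.

*A good candidate.* Fix $T$ and let $\phi=\|f_{0:T}\|$. Choose $\hat G$ with $\|\hat G-G\|_\infty\le\delta$. Applying a nearly optimal controller for $G$ to $\hat G$ shows that $1/\gamma(\hat G)\ge1/\gamma(G)-\delta$. With $h=\rho/\gamma(G)$, this gives $1/\hat\gamma-h-\delta\ge\delta$. Also $h\le M$, because $\|G\|_\infty\gamma(G)\ge1$.

During the trial of this candidate,

$$\hat G\xi^{\rm new}=w+f-G\xi^{\rm old}+(\hat G-G)\xi^{\rm new}.$$

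Its nominal gain bound therefore implies $\delta\|\xi^{\rm new}\|\le2M\|\xi^{\rm old}\|+\phi$. If it starts with $\|\xi^{\rm old}\|\ge\phi$, it is kept through time $T$.

*The gain.* In any trial, the residual $(\hat G\xi^{\rm new})_{0:t}$ does not involve $u_t$. Hence $\|u_t\|\le2M^2(\|\xi_{0:t-1}\|+\|y_t\|)$. Together with (7) and the switching rule, this shows that a trial multiplies $\|\xi_{0:t}\|+\phi$ by at most a constant $C=C(M,\rho)$.

By time $T$, at most $|\mathcal N|$ trials start with $\|\xi^{\rm old}\|\ge\phi$. The gain is therefore at most $2C^{|\mathcal N|+1}=2^{2^{O(m^2)}}$. ∎
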